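# DIMENSION-FREE SAMPLE COMPLEXITY OF STABILIZATION FROM A LYAPUNOV WITNESS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical guarantees for Lyapunov-based control combine a decrease witness with further resources, such as an expert, a drift model class, or a coverage condition. We determine what the witness achieves by itself. Consider $\dot x=f(x)+Bu$ with $m$ capped inputs, an arbitrary drift of linear growth $L$, and an unknown quadratic control-Lyapunov function with rate $\lambda$ and bounded condition number. Put $s=L/\lambda$ and $\mathcal E=\min\{(ms)^{4/3},ms^2\}$. One sampled-data controller, which knows neither $f$ nor $B$, stabilizes every such plant after at most $e^{O(\mathcal E)}$ failed trials, in every state dimension. It also produces a deployment-risk report without a coverage premise. The exponent is optimal over all randomized causal learners, even when they receive $B$, a simulator, and complete expert demonstrations. In high dimension, the minimax sample complexity is therefore $e^{\Theta(\mathcal E)}/\epsilon$, and the minimax single-trajectory overshoot is $\exp\exp\Theta(\mathcal E)$. If the same expert instead labels the learner's own failed trials, $O(ms^2)$ failures suffice. The upper bounds extend to smooth Hilbert classes of certificates.

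## 1 INTRODUCTION

Lyapunov-based learning starts from the premise that an unknown plant admits a simple certificate. The hope is that a simple certificate makes control easy to learn even when the dynamics are complicated. The obstacle is that an untested controller can reach states about which the data say nothing.

Koochakzadeh & Makin (2026) make part of this hope precise. They certify a learned controller from expert episodes while the drift remains unidentified. Besides a decrease witness, their guarantee needs a directionally accurate drift predictor and an encounter-coverage constant, which must be supplied from outside the data. We ask what remains if the expert, the predictor, and coverage are all removed, and the learner may instead try its own controller.

The best input for a certificate $V$ depends only on the $m$-vector $g^\top\nabla V$, where $g$ is the input map. A controller that tracks this vector for one settling time shrinks the state. A failure to shrink thus refutes every hypothesis the controller was tracking, and no drift estimate is needed. The cost of learning is set by the number of bits needed to describe this vector causally over one settling time.

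For one input and a quadratic certificate, the following count predicts the answer. During a settling time, the direction of the state can travel a distance of order $s=L/\lambda$. It can make $H$ orthogonal excursions of length $s/H$, and a unit gain vector can have a component $\pm H^{-1/2}$ along each. These signs matter while $sH^{-3/2}$ exceeds the decrease margin $1/s$, that is, up to $H\approx s^{4/3}$. We prove that this many bits always suffice, and that some plants reveal nothing until a guess correlates with the whole sign pattern.

## 2 RELATED WORK

**Learned certificates and demonstrations.** Boffi et al. (2021) bound the generalization error of certificates for a fixed flow. Koochakzadeh & Makin (2026) treat a synthesized controller and prove minimax rates within their architecture. Ravanbakhsh & Sankaranarayanan (2019) obtain polynomial convergence using a verifier and a queryable demonstrator. Simchowitz et al. (2025) show exponential compounding in offline imitation, and Viano et al. (2026) separate offline from interactive imitation under value realizability. Our lower bound also allows rollouts and simulator queries. Its use of a hidden random direction follows lower bounds for linear value functions (Weisz et al., 2021).

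**Adaptive stabilization.** Quadratic stabilizability and steepest-descent feedback are classical when the certificate is known (Gutman, 1979; Barmish, 1985). Universal stabilizers search through controllers (Mårtensson, 1985; Fu & Barmish, 1986). For nonlinear plants, Li et al. (2023) bound the transient exponentially in the number of destabilizing candidates. On a net of gain matrices, such a bound is doubly exponential in the state dimension. For linear plants, Chen & Hazan (2021) prove a transient exponential in the dimension, and Hu et al. (2022) improve it when there are few unstable modes. Recent work treats finite model sets (Sun & Jadbabaie, 2026) and the exact scalar problem (Ho, 2026).

**Statistical tools.** Our weighted vote with cloning adapts the method of Auer & Long (1999) for delayed, ambiguous reinforcement; see also Feng et al. (2022). Its updates are perceptron steps (Novikoff, 1962). Describing a hypothesis by the corrections of an online learner is due to Ben-David et al. (2009), and causal covers were developed by Rakhlin et al. (2015). The exponent in our code has a static analogue in the entropy of convex hulls (Ball & Pajor, 1990). The report uses the longest-survivor argument (Kearns et al., 1987).

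**Contributions.** We prove (i) a dimension-free bound on failed trials, through a multiscale causal code (Theorem 1); (ii) a deployment report without coverage (Theorem 2); (iii) a lower bound with the same exponent, which survives simulator access and passive demonstrations (Theorem 3); and (iv) a polynomial bound when an expert labels the learner's own states (Proposition 1).

## 3 LEARNING FRAMEWORK

**Plant and objective.** The plant is $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and input cap $\|u\|\le\|x\|$. The learner knows constants $L\ge\lambda>0$ and $\kappa\ge2$. Write

$$s=L/\lambda,\qquad \mathcal E=\min\{(ms)^{4/3},\,ms^2\},\qquad \Gamma=2\sqrt\kappa .$$

Unmarked norms are Euclidean, Hilbert, or operator norms.

**Assumption 1 (Dynamics).** The maps $f,g$ are locally Lipschitz, $\|f(x)\|\le L\|x\|$, and $\|g(x)\|\le L$.

**Assumption 2 (Witness).** An unknown $C^1$ function $V_\star$ satisfies, for all $x$,

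$$\|x\|^2\le V_\star(x)\le\kappa\|x\|^2,\qquad \min_{\|u\|\le\|x\|}\nabla V_\star(x)^\top\big(f(x)+g(x)u\big)\le-\lambda V_\star(x).\tag{1}$$

An *expert* is a Lipschitz feedback $u_E$ that respects the cap and achieves this decrease at every state. For an initial law $D$ and a finite horizon $T$, the risk of a controller $\pi$ is

$$\mathrm{err}_{D,T}(\pi)=\mathbb P_{\xi\sim D}\big\{\exists t\le T:\ \|x(t)\|>\Gamma e^{-\lambda t/8}\|\xi\|\big\}.\tag{2}$$

The *overshoot* of a trajectory is $\sup_t\|x(t)\|/\|\xi\|$. Under the cap, the origin is an equilibrium that no other trajectory reaches. We describe the controller at nonzero states.

**Input gradients.** Define $a_\star(x)=g(x)^\top\nabla V_\star(x)/(2L\|x\|)$. This is the only object for which the learner needs a class.

**Assumption 3 (Learned class).** The learner knows a closed convex subset $\Theta$ of the radius-$R$ ball of a Hilbert space, and linear maps $\Phi(x)$ into $\mathbb R^m$ with $\|\Phi(x)\|\le1$. Some $\theta_\star\in\Theta$ satisfies $a_\star(x)=\Phi(x)\theta_\star$. For $\theta\in\Theta$ and $\|x'-x\|\le\|x\|/2$,

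$$\|\Phi(x)\theta\|\le\Lambda,\qquad \max\big\{\|\Phi(x')-\Phi(x)\|,\ \|(\Phi(x')-\Phi(x))\theta\|\big\}\le\Lambda\frac{\|x'-x\|}{\|x\|}.\tag{3}$$

Here $R,\Lambda\ge1$ are known.

For known $g$, this covers linearly parameterized and kernel certificates whose normalized feature gradients obey (3).

**The quadratic class.** Let $\mathfrak Q$ consist of the plants satisfying Assumptions 1 and 2 with constant $g=B$ and $V_\star=x^\top Px$. For these plants Assumption 3 is automatic. Use $m\times n$ matrices with the Frobenius inner product, and let $\Theta$ be the operator-norm ball of radius $\kappa$. Then take

$$\Phi(x)\theta=\theta x/\|x\|,\qquad\theta_\star=B^\top P/L,\qquad R=\kappa\sqrt m,\qquad\Lambda=2\kappa .$$

Neither $\Theta$ nor $\Phi$ involves $B$, so $B$ may be unknown.

**Feedback synthesis.** Set

$$\Delta=\frac1{32s},\qquad\tau=\frac{\Delta}{3\Lambda L},\qquad J=\Big\lceil\frac{4\log\kappa}{\lambda\tau}\Big\rceil=\lceil384\Lambda s^2\log\kappa\rceil .$$

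The controller works in *blocks* of at most $J$ sampling periods. Measuring time from the start of a block, write $x_j=x(j\tau)$ and $\Phi_j=\Phi(x_j)$. At sample $j$ it chooses a guess $\widehat a_j\in\mathbb R^m$ and holds the input

$$u=-e^{-2L\tau}\|x_j\|\,\widehat a_j/\|\widehat a_j\|,\tag{4}$$

with $u=0$ if $\widehat a_j=0$.

**Alarms.** A block ends in an *alarm* at the first $j\in\{1,\dots,J\}$ with

$$\|x_j\|>\sqrt\kappa\,e^{-\lambda j\tau/4}\|x_0\|.\tag{5}$$

Otherwise it ends at sample $J$. The next block starts from the current state. Alarms are our failed trials. An alarm proves that some guess missed $a_\star$ by more than $2\Delta$ (Lemma 1), but it does not say which guess.

**A causal code.** At sample $j$, an encoder maps $(\theta,\Phi_0,\dots,\Phi_j)$ to a symbol $\sigma_j$ from a countable alphabet with a fixed probability distribution $p_j$. A decoder maps the symbols and operators seen so far to $\widehat a_j$. Lemma 2 constructs a code such that, on every block and for every $\theta\in\Theta$,

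$$\max_j\|\Phi_j\theta-\widehat a_j\|\le\Delta,\qquad\prod_jp_j(\sigma_j)\ge\frac1A,\qquad\log A\le Cm\min\{s^2,R^{2/3}s^{4/3}\}.\tag{6}$$

In the upper bounds, $C$ depends only on $\kappa$ and $\Lambda$.

## 4 STABILIZATION GUARANTEES

The learner keeps a finite weighted pool of hypotheses. In each block it steers so that at least a $1/A$ fraction of the weight is tested at once.

> **Algorithm 1** Stabilization by voting on code symbols
>
> **Input:** $L,\lambda,\kappa$ and the class of Assumption 3. Start the pool with the minimum-norm point of $\Theta$, at weight one and generation zero. Put $d=mR^2/\Delta^2$. At the start of each block, mark the whole pool active.
>
> 1. **Vote.** At sample $j$, every active hypothesis emits its symbol. Choose the symbol $\sigma$ that maximizes the active weight emitting $\sigma$, divided by $p_j(\sigma)$. Break ties by a fixed rule, and deactivate all hypotheses that emitted another symbol.
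> 2. **Act.** Decode $\widehat a_j$, apply (4), and test (5). Repeat steps 1 and 2 until the block ends.
> 3. **Update.** After an alarm at sample $j_*$, replace each active $\theta$, of weight $w$, by the children
> $$\mathrm{proj}_\Theta\big(\theta\pm\Delta m^{-1/2}\Phi_j^*e_i\big),\qquad 0\le j<j_*,\quad1\le i\le m .$$
> Give each child weight $w/(4mJ)$, and discard generations above $d$. Without an alarm, leave the pool unchanged.

**Theorem 1 (Dimension-free stabilization).** *Under Assumptions 1–3, Algorithm 1 raises at most*

$$M=\lceil2Ad\log(4mJ)\rceil\le R^2\exp\big(Cm\min\{s^2,R^{2/3}s^{4/3}\}\big)$$

*alarms in total, over any sequence of episodes with arbitrary initial states and durations. On a single trajectory,*

$$\|x(t)\|\le\Gamma^{M+1}e^{-\lambda t/8}\|\xi\|\qquad\text{for all }t\ge0.\tag{7}$$

*For the class $\mathfrak Q$, one has $M\le e^{C\mathcal E}$, where $C$ depends only on $\kappa$.*

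The bound involves neither $n$ nor any complexity measure of $f$. The controller uses sampled states only. The pool has at most $(2mJ)^d$ members, so for $\mathfrak Q$ and fixed $m,s,\kappa$, the work per sample is linear in $n$.

**A report without coverage.** Run Algorithm 1 on $N>M$ independent episodes from $D$, stopping each at time $T$ or at its first alarm. Let $N_k$ count the alarm-free episodes run with the pool obtained after $k$ alarms. Return the controller $\widehat\pi$ that uses the pool with the largest $N_k$, with updates disabled. For $\delta\in(0,1)$, report

$$Q_N=\min\Big\{1,\ \frac{\log((M+1)/\delta)}{\max_kN_k}\Big\}.$$

**Theorem 2 (Deployment guarantee).** *Under Assumptions 1–3, for every $D$ and $T$, one has $\mathbb P\{\mathrm{err}_{D,T}(\widehat\pi)>Q_N\}\le\delta$. On every run,*

$$Q_N\le\frac{(M+1)\log((M+1)/\delta)}{N-M}.$$

*For $\mathfrak Q$, the report meets a tolerance $\epsilon\in(0,1)$ after $e^{C\mathcal E}\log(2/\delta)/\epsilon$ episodes.*

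The episode count does not depend on $T$. Every training episode, including one that raises an alarm, stays inside the envelope in (2) until it is stopped. Appendix C proves both theorems.

**Sharp input and rate dependence.** For the lower bound, a *learner* is any randomized nonanticipating rule that respects the cap and gives a unique closed-loop trajectory on each Lipschitz plant. It may observe states and derivatives continuously, and it may keep adapting during deployment.

**Theorem 3 (Minimax rate).** *There are universal constants $c,C_0,s_0>0$ with the following property. Let $m\ge1$, $s\ge s_0$, $n\ge C_0\mathcal E$, and $N_0=e^{c\mathcal E}$. There exist a known $B$, a known law $D_0$ on nonzero states, and a finite family of globally Lipschitz plants in $\mathfrak Q$, each with an expert, such that:*

*(a) Suppose a learner receives at most $N_0$ complete expert trajectories from $D_0$, with actions and derivatives. Suppose it also makes at most $N_0$ adaptive queries $x\mapsto f(x)$, and at most $N_0$ rollouts of duration at most $N_0/\lambda$ from states of its choice. For some plant in the family, its deployment from $\xi\sim D_0$ satisfies, with probability at least $0.9$,*

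$$\|x(t)\|\ge\tfrac12e^{\lambda t}\|\xi\|\qquad\text{for all }0\le t\le N_0/\lambda.\tag{8}$$

*(b) Let $0<\epsilon\le1/4$ and $\log(2\Gamma)\le\lambda T\le N_0$. There is a known law $D$ such that every learner using at most $N_0/(100\epsilon)$ episodes of horizon $T$ from $D$, each driven by itself or by the expert, has $\mathrm{err}_{D,T}>\epsilon$ with probability at least $0.8$ on some plant in the family.*

Fix $\kappa$ and the confidence level $1-\delta=0.9$. In the stated ranges, Theorems 1–3 give, for $\mathfrak Q$,

$$\text{minimax episodes}=\frac{e^{\Theta(\mathcal E)}}{\epsilon},\qquad\text{minimax overshoot}=\exp\exp\Theta(\mathcal E).\tag{9}$$

With a single input, $\mathcal E=(L/\lambda)^{4/3}$. Decrease at rate $\lambda$ of any certificate obeying the quadratic bounds in (1) implies the envelope in (2). Part (b) therefore also bounds the certificate-violation risk from below. Appendix D contains the construction.

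**When an expert helps.** Passive demonstrations do not improve the order of the exponent in (9). The same expert is far more useful at the learner's states. The next result adapts the cost-to-go comparison of Ross & Bagnell (2014) and the demonstrator cuts of Ravanbakhsh & Sankaranarayanan (2019).

**Proposition 1 (Expert corrections).** *Under Assumptions 1–3, suppose that after each alarm the learner receives the path of that block and an expert's actions along it. Then a learner with a single hypothesis raises at most $256R^2s^2$ alarms. For $\mathfrak Q$, this is $256\kappa^2ms^2$.*

## 5 DISCUSSION

A well-conditioned quadratic witness removes both the state dimension and the complexity of the drift from the cost of stabilization. What remains is an exponential search with exponent $\Theta(\mathcal E)$. A simulator and passive demonstrations cannot shorten this search in the worst case, while corrections make it polynomial.

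These guarantees use interaction with the plant, exact state samples, and a witness that is valid away from expert trajectories. They certify a norm envelope and do not recover $V_\star$. The constants are large, and their dependence on $\kappa$ is not optimized. In particular plant families, $\kappa$ and $s$ may themselves grow with $n$. Finally, $L$ bounds the growth of the hard drifts but not their slope. The upper bounds apply to $L$-Lipschitz drifts, but we do not determine the sharp exponent for that smaller class.

## REFERENCES

P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

B. R. Barmish. Necessary and sufficient conditions for quadratic stabilizability of an uncertain system. *Journal of Optimization Theory and Applications*, 46, 1985.

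S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

N. Boffi, S. Tu, N. Matni, J.-J. Slotine, and V. Sindhwani. Learning stability certificates from data. In *CoRL 2020*, PMLR 155, 2021.

X. Chen and E. Hazan. Black-box control for linear dynamical systems. In *COLT*, 2021.

R. Feng, J. Geneson, A. Lee, and E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. arXiv:2209.01366, 2022.

M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control*, 31, 1986.

S. Gutman. Uncertain dynamical systems: A Lyapunov min-max approach. *IEEE Transactions on Automatic Control*, 24, 1979.

D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

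Y. Hu, A. Wierman, and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187, 2022.

M. Kearns, M. Li, L. Pitt, and L. Valiant. Recent results on Boolean concept learning. In *International Workshop on Machine Learning*, 1987.

A. Koochakzadeh and J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.

Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma. Online switching control with stability and regret guarantees. arXiv:2301.08445, 2023.

B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6, 1985.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015.

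H. Ravanbakhsh and S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. *Autonomous Robots*, 43, 2019.

S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

H. Sun and A. Jadbabaie. Finite-time analysis of supervisory switching control via graph-structured model evaluation. arXiv:2611.36397, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

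## A BLOCKS AND ALARMS

In Appendices A–C we rescale time so that $L=1$. Then $\Delta=\lambda/32=3\Lambda\tau$ and $\tau\le1/96$.

**Lemma 1 (Detection).** *For arbitrary guesses, the input (4) respects the cap, and the following hold in every block.*

*(i) For $\theta\in\Theta$, $\|\Phi_{j+1}-\Phi_j\|\le\Delta$ and $\|(\Phi_{j+1}-\Phi_j)\theta\|\le\Delta$.*

*(ii) During period $j$, for $\theta\in\Theta$ and $a=\Phi(x)\theta$,*

$$\|x\|\|a\|+a^\top u\le\big(2\|\Phi_j\theta-\widehat a_j\|+4\Delta\big)\|x\|.\tag{10}$$

*(iii) An alarm at $j_*$ implies $\|\Phi_j\theta_\star-\widehat a_j\|>2\Delta$ for some $j<j_*$.*

*(iv) Throughout the block, $\|x(t)\|\le\Gamma e^{-\lambda t/8}\|x_0\|$. A complete block without an alarm ends with $\|x_J\|\le e^{-\lambda J\tau/8}\|x_0\|$.*

*Proof.* While the cap holds, $\|\dot x\|\le2\|x\|$. Hence $\|x(t)\|>e^{-2\tau}\|x_j\|\ge\|u\|$ before the end of period $j$, and by continuity the cap holds for the whole period. Moreover,

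$$\|x(t)\|\le e^{2\tau}\|x_j\|,\qquad\|x(t)-x_j\|\le(e^{2\tau}-1)\|x_j\|\le3\tau\|x_j\|.$$

Together with (3), this gives (i) and $\|a-\Phi_j\theta\|\le\Delta$.

Write $u=-\varrho\|x\|e$, where $1-4\tau\le\varrho\le1$ and $e=\widehat a_j/\|\widehat a_j\|$, with $e=0$ if $\widehat a_j=0$. Since $\widehat a_j^\top e=\|\widehat a_j\|$,

$$\|a\|-\varrho a^\top e\le2\|a-\widehat a_j\|+4\tau\Lambda\le2\|\Phi_j\theta-\widehat a_j\|+4\Delta .$$

This is (ii).

By (1), $\dot V_\star\le-\lambda V_\star+2\|x\|(\|x\|\|a_\star\|+a_\star^\top u)$. If all guesses before $j_*$ are $2\Delta$-accurate, then (10) gives

$$\dot V_\star\le-\lambda V_\star+16\Delta\|x\|^2\le-\lambda V_\star/2 .$$

Thus $\|x_{j_*}\|^2\le\kappa e^{-\lambda j_*\tau/2}\|x_0\|^2$, which excludes an alarm at $j_*$. This proves (iii).

Each period starts at a sample where (5) is false. The first claim of (iv) follows because $e^{2\tau+\lambda\tau/4}\le2$. The second follows because $\sqrt\kappa\le e^{\lambda J\tau/8}$. ∎

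## B THE CAUSAL CODE

**Lemma 2 (Code length).** *There is a causal code satisfying (6) for every $\theta\in\Theta$ and every sequence of at most $J$ operators obeying Lemma 1(i) and $\|\Phi_0\theta\|\le\Lambda$.*

*Proof.* Divide all operators and guesses by $\Delta$. Consecutive operators now differ by at most one, and the required accuracy is one. We use the volumetric bound: a ball or sphere of radius $\varrho$ in $\mathbb R^m$ has a $\frac12$-net of size at most $(1+4\varrho)^m$. The *cost* of a symbol is $\log(1/p_j(\sigma_j))$, and net points are given uniform probabilities.

At $j=0$, send a net point $\widehat a_0$ within $\frac12$ of $\Phi_0\theta$. This costs at most $m\log(1+128\Lambda s)\le Cms^{4/3}$. Since $J\le Cs^2$, it remains to bound the cost of the other symbols by $Cm\min\{J,(RJ)^{2/3}\}$.

*The case $J\le R^2$.* Inductively, $\|\Phi_j\theta-\widehat a_{j-1}\|\le\frac32$. Send one of at most $7^m$ offsets to restore accuracy $\frac12$. The total cost is at most $mJ\log7$.

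*The case $J>R^2$.* Choose an integer $h\ge0$ with $8^h\le J/R^2<8^{h+1}$. The *level* of an index $j$ is the least $i\in\{0,\dots,h\}$ such that $2^{h-i}$ divides $j$. For $j\ge1$ of level $i$, put

$$j^-=j-2^{h-i},\qquad G_j=\Phi_j-\Phi_{j^-},\qquad\|G_j\|\le2^{h-i}.$$

If $i\ge1$, then $j^-$ has a smaller level. If $i=0$, then $j^-$ has level zero.

For each level, the encoder and decoder share a Hilbert vector $\vartheta_i$, initially zero. Let $\eta_i=2^{-i/2}/8$, and let $\mathcal N$ be a $\frac12$-net of the unit sphere with $|\mathcal N|\le5^m$. At an index $j\ge1$ of level $i$, repeat the following *correction* while $\|G_j(\theta-\vartheta_i)\|>\eta_i$. Send the first $e\in\mathcal N$ with $e^\top G_j(\theta-\vartheta_i)\ge\eta_i/2$, and update

$$\vartheta_i\leftarrow\vartheta_i+\tfrac12\eta_i4^{i-h}G_j^*e .$$

Expanding the square shows that each correction lowers $\|\theta-\vartheta_i\|^2$ by at least $\eta_i^24^{i-h}/4$. Over the whole sequence, level $i$ therefore makes at most

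$$d_i=256R^24^h2^{-i}$$

corrections.

After the corrections, set $\widehat a_j=\widehat a_{j^-}+G_j\vartheta_i$. At level zero, this guess has error at most $\frac12+\eta_0\le1$ by induction. There we also send one of at most $5^m$ offsets and add it to $\widehat a_j$, restoring accuracy $\frac12$. From any other index, the chain $j,j^-,\dots$ meets each positive level at most once before reaching level zero. The error at that index is thus at most $\frac12+\sum_{i\ge1}\eta_i<1$.

Put $t_i=4^{-i}/2$. At level $i$, assign each list of $k$ corrections the probability $(1-t_i)(t_i/|\mathcal N|)^k$. At level zero, multiply by the uniform probability of the offset. This defines $p_j$. There are at most $J2^{i-h}$ positive indices of level $i$, and $-\log(1-t_i)\le4^{-i}$. The total cost is at most

$$J2^{-h}m\log5+\sum_{i=0}^h\Big[J2^{-h-i}+d_i\big(m\log5+(2i+1)\log2\big)\Big]\le Cm\big(J2^{-h}+R^24^h\big).$$

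The choice of $h$ gives $J2^{-h}+R^24^h\le3(RJ)^{2/3}$. ∎

## C PROOFS OF THE UPPER BOUNDS

**Proof of Theorem 1.** Since $p_j$ sums to one, the winning symbol $\sigma_j$ retains at least a fraction $p_j(\sigma_j)$ of the active weight. In particular, some hypothesis is still active when the block ends. The winning symbols are exactly the code of that hypothesis on the realized operator sequence. Lemma 2 holds for every such sequence, so it does not matter that the sequence depends on the inputs. Consequently, the final active set has at least a fraction $1/A$ of the pool's weight, and each of its members satisfies $\|\Phi_j\theta-\widehat a_j\|\le\Delta$ for all guesses in the block.

An active hypothesis has at most $2mJ$ children, which together carry at most half its weight. Each alarm therefore multiplies the total weight by at most $1-1/(2A)$.

We claim that the pool always contains a hypothesis $\theta$, of some generation $k$, with

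$$\|\theta-\theta_\star\|^2\le R^2-k\Delta^2/m.\tag{11}$$

This holds initially, since the first hypothesis is $\mathrm{proj}_\Theta(0)$. It persists if $\theta$ is inactive at an alarm. If $\theta$ is active, Lemma 1(iii) gives $j<j_*$ with $\|\Phi_j(\theta_\star-\theta)\|>\Delta$. Some signed coordinate vector $e$ then has $e^\top\Phi_j(\theta_\star-\theta)>\Delta/\sqrt m$. Because $\|\Phi_j^*e\|\le1$ and projection is nonexpansive, the corresponding child lowers the squared distance by at least $\Delta^2/m$. It satisfies (11) with $k+1$. This forces $k+1\le d$, so the child is not discarded.

The total weight is thus always at least $(4mJ)^{-d}$. After $M'$ alarms it is at most $e^{-M'/(2A)}$, so $M'\le2Ad\log(4mJ)$. The stated bounds on $M$ follow from (6), from $d=1024mR^2s^2$, and, for $\mathfrak Q$, from $R=\kappa\sqrt m$.

By Lemma 1(iv), the quantity $e^{\lambda t/8}\|x(t)\|$ does not increase across a complete alarm-free block. It grows by a factor of at most $\Gamma$ over any other block or part of a block. This proves (7). ∎

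**Proof of Theorem 2.** Condition on the history at the creation of pool $k$. Let $\rho_k$ be the probability that this pool raises an alarm by time $T$ on a fresh episode. By Lemma 1(iv), its risk (2) is at most $\rho_k$. Subsequent initial states are independent of the history, so

$$\mathbb P\big\{\rho_kN_k>\log((M+1)/\delta)\big\}\le\delta/(M+1).$$

A union bound over $k=0,\dots,M$ proves soundness. At least $N-M$ episodes are alarm-free, so $\max_kN_k\ge(N-M)/(M+1)$. ∎

**Proof of Proposition 1.** Start from $\theta=\mathrm{proj}_\Theta(0)$ and use $\widehat a_j=\Phi_j\theta$. After a block that ends in an alarm at time $t_*$, form

$$I=\int_0^{t_*}e^{\lambda t/2}\|x\|^2dt,\qquad G=\frac1I\int_0^{t_*}e^{\lambda t/2}\|x\|\,\Phi(x)^*\big(u-u_E(x)\big)\,dt .$$

The cap gives $\|G\|\le2$. The expert's decrease condition gives

$$\frac d{dt}\big(e^{\lambda t/2}V_\star\big)\le e^{\lambda t/2}\Big[-\frac\lambda2\|x\|^2+2\|x\|\,a_\star^\top(u-u_E)\Big].$$

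By (5), the integral of the left side over the block is positive. Hence $\langle\theta_\star,G\rangle>\lambda/4$. On the other hand, (10) and $\|u_E\|\le\|x\|$ give $\langle\theta,G\rangle\le4\Delta=\lambda/8$. The update $\theta\leftarrow\mathrm{proj}_\Theta(\theta+\lambda G/32)$ therefore lowers $\|\theta-\theta_\star\|^2$ by at least $\lambda^2/256$. This can happen at most $256R^2s^2$ times. ∎

## D THE HARD FAMILY

The plant records its recent inputs in two leaky registers. Its norm grows unless one register correlates with a hidden sign matrix. One hidden matrix, the *key*, determines the witness. The other, a *password*, depends on the initial state. The expert uses the password, so its demonstrations say nothing about the key.

### D.1 Parameters and dynamics

Let $\mathcal S=\{\pm1\}^{m\times H}$. A uniform $K\in\mathcal S$ satisfies $\mathbb E\|K\|\le C'(\sqrt m+\sqrt H)$ for a universal $C'$ (Vershynin, 2018, Section 4.4). Fix a universal $A_0\ge4$ such that $\|K\|\le A_0(\sqrt m+\sqrt H)/4$ with probability at least $0.99$. Call such a matrix *good*. Define

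$$\beta=\frac1{A_0(\sqrt m+\sqrt H)},\quad\nu=\beta\sqrt m,\quad\ell=\frac1{\sqrt{32\nu H}},\quad\gamma=\nu\ell,\quad\alpha=4\nu\sqrt H,\quad\zeta=\frac{\gamma\ell}{2000}.$$

With $T_p=2H\ell$, these satisfy

$$T_p=\frac1{16\gamma},\qquad\alpha\ell\le1,\qquad\alpha\ell^2\sqrt H=\frac18,\qquad\gamma^{-2}=32A_0H\big(1+\sqrt{H/m}\big).\tag{12}$$

The construction will have a universal growth constant $L_0\ge1$. By rescaling time we may take $L=L_0$ and $\lambda=L_0/s$. Let $H$ be the largest integer with $\gamma\ge25\lambda$. For $s\ge s_0$, (12) gives

$$H\asymp\min\{s^2,m^{1/3}s^{4/3}\},\qquad mH\asymp\mathcal E .$$

Since $\nu H\ge\sqrt H/(2A_0)$, a large $s_0$ also ensures $H\ge s$, $\ell\le1/4$, and $\gamma\le1/200$.

An instance consists of a key $K_\star\in\mathcal S$ and a password $K_Z\in\mathcal S$ for each *context* $Z\in\mathcal S$. The family consists of the instances whose key is good.

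Divide a clock $\varphi\in\mathbb R/T_p\mathbb Z$ into two halves, each with $H$ slots of length $\ell$. On slot $j$ of half $i\in\{0,1\}$, put

$$c_i(\varphi)=\ell\sin^2(\pi\varphi/\ell)\,e_j\in\mathbb R^H,\qquad c_{1-i}(\varphi)=0 .$$

The curves $c_i$ have Lipschitz derivatives of norm at most $\pi$. Write $\psi_i=\|c_i\|/\ell$.

Let $\mathcal M$ be the compact set of points

$$\omega=\Big(1,\ \rho\cos\tfrac{2\pi\varphi}{T_p},\ \rho\sin\tfrac{2\pi\varphi}{T_p},\ z,\ c_0(\varphi),\ c_1(\varphi),\ y,\ W_0,\ W_1\Big).$$

Here $z=Z/(4\sqrt{mH})$ for a context $Z$, the vector $y\in\mathbb R^m$ has $\|y\|\le2\zeta$, and the registers $W_i\in\mathbb R^{m\times H}$ have $\|W_i\|_F\le1/4$. The radius $\rho\ge\sqrt3/2$ is determined by $\|\omega\|^2=2+\|y\|^2$, so it does not depend on $y$. There are at most $9mH$ coordinates, and we pad with zeros up to dimension $n$.

Let $B$ embed $\mathbb R^m$ as the $y$-block. For $x=r\omega$ with $r>0$ and $\omega\in\mathcal M$, write $\bar u=u/r$ and $v=y/\zeta$. Every unit vector $\bar u$ is admissible, and every admissible $\bar u$ has norm below $2$. Prescribe

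$$\dot\varphi=1,\quad\dot z=0,\quad\dot y=\bar u-v,\quad\dot W_i=-16\gamma W_i+\alpha vc_i^\top,\quad\dot r=(b-\chi)r,\tag{13}$$

where

$$b=\gamma\Big(\frac{\psi_1}3-\frac1{24}\Big),\qquad q_0=-\frac{\langle K_Z,W_0\rangle}{\sqrt{mH}},\qquad q_1=-\frac{\langle K_\star,W_1\rangle}{\sqrt{mH}},$$

and $\chi$ is $400\max\{q_0,q_1\}-1$ clipped to $[0,1]$. Thus $\chi=0$ when both correlations are at most $1/400$, and $\chi=1$ when either is at least $1/200$.

Let $F(\omega)$ be the velocity of $\omega$ under (13) with $\bar u=0$. Then (13) reads

$$\dot x=r\big[F(\omega)+(b-\chi)\omega\big]+Bu .$$

The maps $F$ and $b$ are Lipschitz on $\mathcal M$ and do not depend on the instance. By (12) and the bounds on $\rho$, $v$, and $\dot c_i$, the norm of $F$ is bounded by a universal constant.

### D.2 The quadratic witness

Using subscripts for the blocks of $x$, define

$$V(x)=\|x\|^2+2\beta\,x_y^\top K_\star x_{c_1}+\frac{x_1\langle K_\star,x_{W_1}\rangle}{2\sqrt{mH}} .$$

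The two cross terms involve disjoint coordinates, and a good key has $\|\beta K_\star\|\le1/4$. Hence $\frac34\|x\|^2\le V\le\frac54\|x\|^2$, and $V_\star=\frac43V$ meets the quadratic bounds in (1).

On the cone over $\mathcal M$, write $V=r^2U$. Then

$$U=2+\|y\|^2+2\beta y^\top K_\star c_1-q_1/2\in[\tfrac32,3].$$

From (13), $\dot q_1=-16\gamma q_1-4\beta v^\top K_\star c_1$. The terms containing $v^\top K_\star c_1$ cancel in $\dot U$, leaving

$$\dot U=2\beta\bar u^\top K_\star c_1+8\gamma q_1+2y^\top(\bar u-v)+2\beta y^\top K_\star\dot c_1 .$$

The last two terms sum to at most $20\zeta\le\gamma/100$. Also $2bU\le2\gamma\psi_1-\gamma U/12$. Therefore

$$\frac{\dot V}{r^2}\le2\big(\gamma\psi_1+\beta\bar u^\top K_\star c_1\big)+8\gamma q_1+\frac\gamma{100}-\Big(\frac\gamma{12}+2\chi\Big)U.\tag{14}$$

Every column of $K_\star$ has norm $\sqrt m$, so $\|\beta K_\star c_1\|=\gamma\psi_1$. There are two cases.

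- If $\chi=1$, the first three terms of (14) total at most $9\gamma\le U$. Thus $\dot V\le-V$ for every admissible input.
- If $\chi<1$, then $q_1<1/200$, so $8\gamma q_1+\gamma/100\le\gamma/20\le\gamma U/30$. The first term of (14) vanishes for a unit $\bar u$ opposite to $K_\star c_1$, and for every input when $c_1=0$. For these inputs, $\dot V\le-\gamma V/20$.

Since $\lambda\le\gamma/25$, the decrease condition in (1) holds strictly on $\mathcal M$.

**Extension to $\mathbb R^n$.** Extend $b$ and the coordinates of $F$ to Lipschitz functions on the hyperplane $\{x_1=1\}$, independently of the instance. Keep the first coordinate and the $z$-block of $F$ equal to zero. On a closed $\eta$-neighborhood of $\mathcal M$, define $\chi$ by the same formula, using the context nearest to $z$.

Choose $\eta$ so small that the neighborhoods of different contexts are disjoint, $\|\omega\|\le2$, and $F,b$ remain universally bounded. Require also that the strict decrease condition persist on the neighborhood. One $\eta$ works for the whole family, because the family is finite and $\mathcal M$ is compact. With $\iota(\omega)=\max\{0,1-\mathrm{dist}(\omega,\mathcal M)/\eta\}$, set

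$$f(r\omega)=r\Big[\iota\,\big(F+(b-\chi)\omega\big)-(1-\iota)\,\omega\Big]\quad(r>0),\qquad f(x)=-x\quad(x_1\le0).\tag{15}$$

This drift is positively homogeneous and globally Lipschitz, and $\|f(x)\|\le L_0\|x\|$ for a universal $L_0\ge1$. The decrease condition is affine in $f(x)$, and the drift $-x$ satisfies it strictly. Hence (1) holds strictly at every nonzero state, and the plant belongs to $\mathfrak Q$.

Along any trajectory the sign of $x_1$ is constant. If it is positive, $x_z/x_1$ is also constant. Each trajectory therefore meets the neighborhood of at most one context.

### D.3 Undamped trajectories

Let $D_0$ choose $Z$ uniformly and set $r=1$, $\varphi=0$, $y=0$, and $W_0=W_1=0$. From such a state, every admissible input keeps $\|y\|\le2\zeta$ in (13). Each coordinate of $c_i$ integrates to $\ell^2/2$ over any interval of length $T_p$. Splitting the past into such intervals bounds each column of $W_i$ by $\alpha\ell^2/(1-e^{-1})$. By (12), $\|W_i\|_F<1/4$.

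The solution of (13) thus stays in the cone over $\mathcal M$. By uniqueness, it is the trajectory of (15) with the same normalized input $u/\|x\|$.

The mean of $\psi_1$ over a period is $1/4$, so $\int_0^tb\ge\gamma t/24-\gamma T_p/12$. Therefore, for every admissible input,

$$\chi=0\text{ on }[0,t]\quad\Longrightarrow\quad\|x(t)\|\ge e^{\gamma t/24-1/192}\|\xi\|\ge\tfrac12e^{\lambda t}\|\xi\|.\tag{16}$$

### D.4 An expert that hides the key

From a state in the support of $D_0$, apply

$$\bar u=-\frac{K_Zc_0(\varphi)}{\ell\sqrt m}.\tag{17}$$

This input has norm at most one and is $(\pi/\ell)$-Lipschitz in time. Since $\zeta\dot v=\bar u-v$ and $v(0)=\bar u(0)=0$, we have $\|v-\bar u\|\le\pi\zeta/\ell$. Replacing $v$ by $\bar u$ in the register equations thus changes each $W_i$ by at most $\pi\zeta/(16\gamma\ell)<10^{-4}$ in Frobenius norm.

After this replacement, $W_1=0$, because $\bar uc_1^\top=0$. Also $\dot q_0=-16\gamma q_0+4\gamma\psi_0^2$, and the forcing term integrates to $3/64$ over the first half of each period. Along the actual trajectory, it follows that

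$$q_1<\frac1{400}\ \text{ at all times},\qquad q_0\ge\frac3{64e}-10^{-4}>\frac1{200}\ \text{ during each second half}.$$

The first inequality shows that the trajectory, with its actions and derivatives, depends only on $Z$ and $K_Z$. The second shows that it stays in the cone over the compact set

$$\mathcal M_E=\{\omega\in\mathcal M:\ c_1=0\ \text{ or }\ q_0\ge1/200\}.$$

By Appendix D.2, every admissible input gives $\dot V<-\lambda V$ on $\mathcal M_E$, and hence on an open conic neighborhood $O$ of it.

It remains to extend (17) to an expert. First extend it from the cone over $\mathcal M_E$ to a homogeneous Lipschitz feedback $u_0$ within the cap, by Lipschitz extension on the unit sphere followed by projection onto the unit ball. Next let

$$u_1=-\|x\|\,a_\star/\max\{\|a_\star\|,\eta'\}.$$

Since (1) is strict on the unit sphere, $u_1$ is an expert for small $\eta'>0$. Finally, blend the two with a Lipschitz cutoff on the sphere that selects $u_0$ over $\mathcal M_E$ and $u_1$ outside $O$. The cap and the decrease condition are convex in $u$. The blend is therefore an expert, and its demonstrations from $D_0$ are the trajectories just described.

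### D.5 Proof of Theorem 3

**Part (a).** Choose $c$ so that $N_0\le\exp(10^{-8}mH)$. Draw the key and all passwords independently and uniformly. The plant (15) and the demonstrations generated by (17) are defined even when the key is not good.

Draw the demonstration contexts in advance, and call their set $\mathcal Z_0$. Condition on these contexts, their passwords, the learner's random seed, and the deployment state. By Appendix D.4, this fixes the demonstrations. The key and the remaining passwords are still independent and uniform. Call them *hidden*.

Define a *reference plant* by (15) with a modified damping term. For contexts in $\mathcal Z_0$, let $\chi$ be $400q_0-1$ clipped to $[0,1]$. For all other contexts, let $\chi=0$. Run the learner on this plant, including deployment up to time $N_0/\lambda$. The resulting queries and trajectories do not depend on the hidden matrices.

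The true and reference drifts can differ at $x$ only if

$$|\langle K,x_{W_i}\rangle|>\sqrt{mH}\,\|x\|/800,\tag{18}$$

where either $(K,i)=(K_\star,1)$, or $(K,i)=(K_Z,0)$ and $Z\notin\mathcal Z_0$ is the context of $x$. Each query or trajectory involves at most two hidden matrices.

Along a trajectory, $x/\|x\|$ has speed at most $2L_0$. Place a time grid of spacing $1/(3200L_0)$ on every reference trajectory. Together with the queries, this gives $O(sN_0^2)$ points. If (18) holds anywhere in the reference run, it holds at one of these points with $1600$ in place of $800$. For a fixed $w$ with $\|w\|_F\le1$, Hoeffding's inequality gives

$$\mathbb P\big\{|\langle K,w\rangle|>\sqrt{mH}/1600\big\}\le2\exp\Big(-\frac{mH}{2\cdot1600^2}\Big)\le2\exp(-10^{-7}mH).$$

Since $s\le H$, a union bound shows that (18) occurs in the reference run with probability at most $0.01$, provided $s_0$ is large. Outside this event, the reference run also solves the true closed-loop equations and receives the same query answers. By uniqueness, it is the true run.

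The deployment context lies in $\mathcal Z_0$ with probability at most $N_02^{-mH}\le0.01$. Otherwise the reference deployment has $\chi=0$, and (16) gives (8). The key fails to be good with probability at most $0.01$. Thus, with probability at least $0.97$, the key is good and (8) holds. Averaging over instances gives a member of the family for which (8) has probability at least $0.9$.

**Part (b).** Let $D$ draw from $D_0$ with probability $4\epsilon$ and return the origin otherwise. Episodes from the origin carry no information. By Markov's inequality, more than $N_0$ episodes start from $D_0$ with probability at most $0.04$. Outside this event, a learner with the resources of part (a) can simulate the given learner.

Since $\log(2\Gamma)\le\lambda T\le N_0$, the event (8) violates the envelope in (2) at time $T$. Let $X$ be the conditional probability, given training, that deployment from $D_0$ violates this envelope. For some plant in the family, $\mathbb EX\ge0.9-0.04=0.86$. Hence

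$$\mathbb P\{X\le1/4\}\le0.14/0.75<0.2 .$$

Since $\mathrm{err}_{D,T}=4\epsilon X$, the risk exceeds $\epsilon$ with probability at least $0.8$. ∎
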